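# Proportional-Fair Sharing with Random Intervals and Correlated Channels: Convergence and a Sharp Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proportional fair sharing (PFS) allocates a transmitter by weighing the users' current rates against their past throughputs. Kushner and Whiting extended its convergence and optimality to scheduling intervals of random length when rates and lengths are i.i.d., and left the correlated case open. We treat that case for bounded rates and lengths, a smooth strictly concave utility, and a transmitter that may idle. Both of the rules that they considered can oscillate forever on a Markov channel. For every observed, uniformly ergodic Markov channel, we construct a scheduler whose throughput, discounted at rate $\epsilon$, has steady-state utility within $C(\epsilon T)^{2/3}$ of the optimum. Here $T$ is the mixing time plus the maximum interval length, and $C$ depends only on the number of users and the utility. The exponent is sharp: on a four-state channel, every scheduler loses at least $c\epsilon^{2/3}$. The construction uses the channel law. The same steady-state bound can be attained without it, although we do not bound the learning time. Finally, a windowed form of PFS that uses no channel statistics converges to the optimum on every stationary ergodic channel, with no rate claimed.

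## 1 Introduction and Background

A base station has an unlimited backlog of data for each of $N$ mobiles, and the channels vary at random from slot to slot. When a user is selected, retransmissions may keep the transmitter busy for several slots. If successive channel states are independent, the cost of a selection is just the time that it uses. If they are correlated, the selection also determines which channel states are available at later decisions.

Kushner and Whiting [1] showed that the PFS throughputs converge to a unique point, which maximizes a concave utility. For intervals of random length they obtained this only under an i.i.d. assumption. They suggested that correlated channels would require looking beyond a single interval. This paper extends their conclusions to correlated channels and finds the best possible order of accuracy.

Section 2 reviews the rules and the related work. Section 3 first shows that the one-interval rules need not converge at all. It then proves the main result, Theorems 2 and 3: over observed, uniformly ergodic Markov channels, the smallest attainable steady-state loss has worst-case order $\epsilon^{2/3}$. The scheduler that attains this order is a tracking rule, not a gradient rule. Section 4 removes the knowledge of the channel law, and gives a gradient rule that converges under ergodicity alone. Throughout, rates and lengths are bounded, the utility is smooth and strictly concave, and our schedulers may leave slots idle.

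## 2 The PFS Algorithm: Outline of Past Results

**The rules.** Let $\rho_t\in\mathbb R^N$ be the data delivered in slot $t=0,1,\dots$. The throughput vector evolves by

$$\theta_{t+1}=\theta_t+\epsilon_t(\rho_t-\theta_t). \tag{1}$$

The choice $\epsilon_t=\epsilon$ gives the *discounted* throughput, and $\epsilon_t=1/(t+1)$ gives the *time average*. The standard utility is $U(\theta)=\sum_i\log(d_i+\theta_i)$, with $d_i>0$. Given the current rates $r_i$, PFS selects a user that maximizes

$$r_i/(\theta_i+d_i). \tag{2}$$

For one-slot intervals, [1, Theorems 3 and 4] and [2] give convergence to a unique optimal point. The proofs rest on the cooperativeness of a mean ODE.

Suppose now that user $i$ needs $s_i(j)$ slots on average in channel state $j$. Section 3.4 of [1] discusses both (2) and the index

$$\frac{r_i}{\theta_i+d_i}-s_i(j)\sum_l\frac{\theta_l}{\theta_l+d_l}. \tag{3}$$

For i.i.d. rates and lengths, (3) is convergent and optimal. For (2), uniqueness of the limit was suggested by simulation.

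**Related work.** With one-slot intervals, cooperativeness can be dispensed with [3, 4], and on i.i.d. channels a fixed step size $\epsilon$ costs only $O(\epsilon)$ in utility [5]. Neely's adaptive algorithms allow random lengths [6] and concave utilities [7], but assume tasks that are i.i.d., at least over blocks. Li and Neely [8] use frames of variable length for partially observed ON/OFF channels, and optimize over an inner bound on the throughput region.

Cheung [9] optimizes a concave function of the average rewards in an unknown finite communicating Markov decision process. The error after $t$ steps is of order $t^{-1/2}$, up to logarithms, with constants that grow with the number of states. That rate includes the cost of learning, which is distinct from the steady-state loss studied here. For scalar rewards and more general dependence, [10] treats countable classes of environments and [11] treats mixing bandits.

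## 3 Correlated Channels

**3.1. The Model and the Optimal Point.** The channel is a process $Z_t=(X_t,W_t)$ on a standard Borel space. The state $X_t$ is measured at the start of slot $t$, and $W_t$ is not observed. When the transmitter is free, the scheduler picks an action from a finite set. An action might specify a user, a group of users, or their power levels.

An action taken in slot $t$ opens an interval. For each slot $u$ of this interval, fixed measurable functions of the action and $(Z_t,\dots,Z_u)$ determine $\rho_u$ and whether the interval ends with slot $u$. Both are reported to the scheduler. A *causal* scheduler uses only the measurements and reports to date, and independent randomization.

**A1.** *$\{Z_t\}$ is stationary and ergodic.*

**A2.** *Intervals last at most $S$ slots, and $\rho_t\in[0,1]^N$. There is an idle action, which lasts one slot and delivers nothing.*

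**A3.** *$U$ is strictly concave on $[0,1]^N$ and has a Lipschitz gradient there.*

The next assumption is used only for rates.

**A4.** *$\{X_t\}$ is Markov with kernel $P$, and for some $\tau$, $\|P^\tau(x,\cdot)-P^\tau(x',\cdot)\|_{TV}\le1/2$ for all $x,x'$. The $W_t$ are i.i.d. and independent of $\{X_t\}$.*

Under A4, set $T=\tau+S$. Initial conditions lie in $[0,1]^N$, the norm $|\cdot|$ is Euclidean, and $C$ denotes constants that depend only on $N$ and $U$.

A *plan* $\pi$ is a causal scheduler for a fixed number $n\ge S$ of slots. It starts with the transmitter free and with no earlier information, and selects only the idle action in its last $S$ slots. Its *yield* is

$$\phi_\pi(Z)=\frac1n E[\text{total data}\mid Z].$$

Let $V$ be the closure of the set of mean yields $E\phi_\pi$. Two plans can be repeated up to a common length, which preserves their mean yields, and one of them can then be chosen at random. Hence $V$ is convex and compact. Let $\bar\theta$ be the unique maximizer of $U$ on $V$, put $\bar w=\nabla U(\bar\theta)$, and define the *loss*

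$$\Gamma_n=U(\bar\theta)-\frac1n\sum_{t<n}EU(\theta_t).$$

**Lemma 1.** *Under A1–A3, every causal scheduler has $\liminf_n\Gamma_n\ge0$, for either form of (1).*

*Proof.* The first $n$ slots of the scheduler, followed by $S$ slots of idle selections, form a plan. So $E\sum_{t<n}\rho_t/n$ is within $O(S/n)$ of $V$. For the time average, apply Jensen's inequality. For the discounted form, first use the identity

$$\sum_{t<n}\theta_t=\sum_{t<n}\rho_t-(\theta_n-\theta_0)/\epsilon. \tag{4}$$

∎

**3.2. The One-Interval Rules Can Oscillate.** Correlation can do more than move the limit away from $\bar\theta$. The following cycle is modeled on Shapley's example for fictitious play [12]. In this subsection the rates are not normalized, and data are credited in the last slot of an interval, as in [1].

**Theorem 1.** *Let $N=3$, $d_i=d\in(0,1]$ and $H\ge1000$. There are a channel satisfying A4, with $S=5$ and rates having a bounded density, an initial channel state, and an open set of initial throughputs, with the following property. Under either (2) or (3), for every discount $\epsilon\le1/(100H)$ and on every path:*

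- *$\sum_i\theta_{i,t}\ge H/7$ at least once in every seven slots;*
- *each $\theta_{i,t}$ falls below $42$ in every run of $C_H/\epsilon$ slots, where $C_H$ depends only on $H$.*

*Since $H/7>3\cdot42$, the throughputs do not converge, and the oscillation persists as $\epsilon\to0$.*

*Proof.* A modulating chain starts at $0$ and moves through $0,1,\dots,5$. It then returns to $0$, either directly or through state $6$, each with probability $1/2$. Each rate is a base rate plus an independent uniform variable on $[0,\eta]$, where $\eta=d/[20(H+2)]$.

In state $0$, all base rates are $1$. User 1 needs 3 slots, user 2 needs 2 or 4, and user 3 needs 1 or 5, the alternatives being equally likely. In state $j\in\{1,\dots,5\}$ every user needs $6-j$ slots, and in state $6$ one slot. The base rate is $H$ for user 2 in state 3, for user 3 in states 2 and 4, and for user 1 in states 1 and 5. All other base rates are zero. The mean length never depends on the user, so (2) and (3) coincide.

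Take $\theta_0\in[0,H+1]^3$, a set which is invariant, and read user indices modulo 3. Call the user $i$ selected in state $0$ the *winner* of the cycle. By (2) and the choice of $\eta$,

$$\theta_i\le\min_j\theta_j+1/20. \tag{5}$$

The next selection is user $i+1$, at base rate $H$. Thus, from one visit to state $0$ to the next,

$$\theta^+=(1-\epsilon)^\lambda\theta+\epsilon D,\qquad\lambda\in\{6,7\},$$

where $D\ge0$ is within $1/10$, in each coordinate, of the vector with $1$ in place $i$ and $H$ in place $i+1$.

Put $\kappa=40/H$ and $f(\theta)=\min_j(\theta_j-\kappa\theta_{j-1})$. We claim that the set $\{\sum_j\theta_j\ge H/7,\ f\le1\}$, which has nonempty interior, is invariant. The first inequality persists because $\sum_jD_j\ge H$.

For the second, let $j$ attain the minimum in $f$, and suppose that $j-1$ wins. Then (5) and $f\le1$ give $\theta_j<2$ and $\theta_{j-1}<3$. Hence $\theta_{j+1}\ge H/10$, and

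$$\theta_{j-1}-\kappa\theta_{j+1}<-1<\theta_j-\kappa\theta_{j-1}.$$

This contradicts the choice of $j$. So $D_j\le1.1$, and $f(\theta^+)\le(1-\epsilon)^6+1.1\epsilon\le1$. This proves the claim. By (5), every winner has throughput at most $1+\kappa(H+1)+1/20<42$.

It remains to show that every user wins often. While user 3 does not win, $D_2-D_1\ge0.8$. Then $\theta_2-\theta_1$ increases by at least $\epsilon/10$ per cycle until it reaches $1/10$, and it stays at or above that level. By (5), only user 1 can win from then on. But then $D_1-D_3\ge0.8$, and $\theta_1-\theta_3$ reaches $1/10$ in the same way, which stops user 1 from winning. Each stage takes at most $10(H+2)/\epsilon$ cycles. The other users are treated by cyclic symmetry. ∎

Serving the users in turn in state $0$ would give each of them an average rate above $H/20$.

**Comment on rule (2).** Its limit point need not be unique even in the i.i.d. case. Take two users with $d_i=1$. With equal probabilities, let the rates be $(4,0)$ with lengths $(1,1)$, or $(1,1/2)$ with lengths $(5,1)$. In the second case user 1 is selected when $\theta_1<1+2\theta_2$, and user 2 under the reverse inequality. So the real-time mean ODE is $\dot\theta=v-\theta$ near each of the points $v=(5/6,0)$ and $v=(2,1/4)$. Both are stable equilibria.

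**3.3. The Two-Thirds Bound.** The next theorem gives convergence to $\bar\theta$, optimality, and a rate. Its constant does not depend on the channel law or on the sizes of the state and action spaces.

**Theorem 2.** *Assume A1–A4, use the discounted throughput, and let $\epsilon T\le1$. There is a causal scheduler, constructed from the channel law, such that for all $\theta_0$, $t$ and $n$,*

$$E|\theta_t-\bar\theta|^2\le C\big[(1-\epsilon)^{2t}+(\epsilon T)^{2/3}\big],\qquad \Gamma_n\le C\Big[\frac1{\epsilon n}+(\epsilon T)^{2/3}\Big]. \tag{6}$$

To see what is needed, suppose that the PFS weights are frozen for frames of $L$ slots. The usual estimates charge $T/L$ for restarting and $\epsilon L$ for the second-order term, so they stop at $(\epsilon T)^{1/2}$. We replace $\epsilon L$ by $(\epsilon L)^2$.

For one fixed finite chain this could be done by cycling through the recurrent classes of an optimal policy. The constant would then depend on how fast that policy mixes, and a policy can mix arbitrarily slowly even when the channel mixes quickly. The following lemma needs no mixing at all. Its point is that any direction in which the output fluctuates strongly is also a direction in which a restart can push it.

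**Lemma 2.** *Let $\{\zeta_t\}$ be a stationary Markov chain on a standard Borel space, with marginal $\nu$. Let $c(\zeta)\in[-1,1]^N$ have mean zero, and let $L\ge1$. One can cut each frame of $L$ slots into at most two pieces, and run a fresh copy of the chain in each piece from an initial law chosen causally, so that the sum $Q_t$ of $c$ over the first $t$ slots satisfies*

$$(E|Q_t|^2)^{1/2}\le22N^2L\quad\text{for all }t.$$

*Proof.* Define $H_\ell(\zeta_0)=E[\sum_{t<\ell}c(\zeta_t)\mid\zeta_0]$, which has mean zero. Let $K$ be the set of vectors

$$\frac1L\sum_{\ell=1}^L\int f_\ell H_\ell\,d\nu,\qquad |f_\ell|\le1,\quad\int f_\ell\,d\nu=0. \tag{7}$$

This set is convex and symmetric, and it is compact by weak-* compactness. Let $h(e)=\max_{y\in K}e\cdot y$. Taking $f_\ell=\frac12[\operatorname{sgn}(e\cdot H_\ell)-E\operatorname{sgn}(e\cdot H_\ell)]$ shows that

$$h(e)\ge\frac1{2L}\sum_{\ell=1}^LE|e\cdot H_\ell|.$$

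For a unit vector $e$, put $x_t=e\cdot c(\zeta_t)$, so that $|x_t|\le\sqrt N$. For the stationary chain and $\ell\le L$,

$$E\Big(\sum_{t<\ell}x_t\Big)^2\le2\sum_{t<\ell}E\Big[x_t\sum_{u=t}^{\ell-1}x_u\Big]=2\sum_{t<\ell}E\big[x_t\,e\cdot H_{\ell-t}(\zeta_t)\big]\le4\sqrt N\,L\,h(e). \tag{8}$$

John's theorem [13] says that a symmetric convex body in dimension $k$ contains a centered ellipsoid whose $\sqrt k$-fold dilate contains the body. Apply it in the span of $K$. We obtain an orthonormal basis $e_1,\dots,e_N$ of $\mathbb R^N$ and numbers $R_i\ge0$ with

$$\Big\{\sum_ia_iR_ie_i:\sum_ia_i^2\le1\Big\}\subset K,\qquad h(e_i)\le\sqrt N R_i.$$

Put $\mu_i=R_i/\sqrt N$. At the start of a frame, let $y_i=e_i\cdot Q$. Choose $(f_\ell)$ for which (7) equals $-\sum_i\operatorname{sgn}(y_i)\mu_ie_i$, a point of $K$. Draw $\ell$ uniformly from $\{1,\dots,L\}$. Run the first $L-\ell$ slots from the initial law $\nu$, and the last $\ell$ slots, independently, from $(1+f_\ell)\nu$.

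Let $\xi_i$ be the increment of $y_i$ over the frame. The first piece has mean zero, and the second has density at most 2 with respect to the stationary chain. By (7) and (8), conditionally on the past,

$$E\xi_i=-\mu_i\operatorname{sgn}y_i,\qquad E\xi_i^2\le12NLR_i=\Lambda\mu_i,\qquad\Lambda=12N^{3/2}L.$$

Also $|\xi_i|\le\Lambda/12$ and $\mu_i\le\Lambda$.

We finish with an exponential drift estimate in the manner of [14]. Use

$$\cosh(a+b)\le\cosh a+b\sinh a+\tfrac12b^2e^{|b|}\cosh a,\qquad|\sinh a|\ge\cosh a-1.$$

Conditionally on the past, these give

$$E\cosh\frac{y_i+\xi_i}\Lambda\le\Big(1-0.45\frac{\mu_i}\Lambda\Big)\cosh\frac{y_i}\Lambda+\frac{\mu_i}\Lambda.$$

Since $Q_0=0$, induction gives $E\cosh(y_i/\Lambda)\le1/0.45$ at every frame boundary. Hence $Ey_i^2\le3\Lambda^2$ and $E|Q|^2\le432N^4L^2$ there. Within a frame, $Q$ moves by at most $\sqrt N L$. ∎

**The virtual system.** Choose a plan whose mean yield $v$ satisfies $|v-\bar\theta|\le(\epsilon T)^{2/3}$. Run it repeatedly, with a uniform random phase and fresh randomization, on a stationary copy $(X'_t,W'_t)$ of the channel. Let $\zeta_t$ record the position within the current repetition and everything that has occurred in that repetition through slot $t$.

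Then $\zeta_t$ is a stationary Markov chain. The state $X'_t$ and the data $\rho'_t$ are functions of $\zeta_t$, and $E\rho'_t=v$. Given the past of this chain, $X'$ moves according to $P$. Apply Lemma 2 with

$$c=\rho'-v,\qquad L=\lceil(T/\epsilon^2)^{1/3}\rceil,$$

and call the restarted process the *virtual system*. The scheduler cannot restart the real channel, but it can make the real system follow the virtual one.

**Lemma 3.** *Under A2 and A4, a causal scheduler can generate the virtual system so that, in each piece, the expected number of slots with $\rho_t\ne\rho'_t$ is at most $2T$.*

*Proof.* At the first slot $u$ of a piece, draw $\zeta_u$ from the prescribed law, and let the real transmitter select only the idle action. After observing $X_{u+\tau}$, draw $X'_{u+\tau}$ from the conditional law given by a maximal coupling of $P^\tau(X_u,\cdot)$ and $P^\tau(X'_u,\cdot)$. Then draw $\zeta_{u+1},\dots,\zeta_{u+\tau}$ from their conditional law given $\zeta_u$ and $X'_{u+\tau}$.

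Given the entire past at $u$, this virtual block has the correct law, and $X'_{u+\tau}=X_{u+\tau}$ with probability at least $1/2$. Repeat until the states agree. The number $G$ of blocks needed has mean at most 2. If the piece ends during a block, simulate its remaining slots independently.

Once the states agree, drive the virtual system with $X'_t=X_t$ and simulated $W'_t$. By slot $u+G\tau+S$ the real transmitter is free, and within a further $S$ slots the virtual one is free too. From that slot on, copy the virtual actions and take $W'_t=W_t$. The plan needs only measurements and reports, which the scheduler has. By A4 the virtual law is still correct, and the data agree until the piece ends. At most $G\tau+2S$ slots differ. ∎

*Proof of Theorem 2.* Use the scheduler of Lemma 3. Let $\theta'_t$ solve (1) with data $\rho'_t$ and $\theta'_0=\theta_0$. Summation by parts gives

$$\theta'_t-v=(1-\epsilon)^t(\theta_0-v)+\epsilon\Big[Q_t-\epsilon\sum_{u<t}(1-\epsilon)^{t-1-u}Q_u\Big].$$

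By Lemma 2, the last term has $L^2$ norm at most $44N^2\epsilon L\le88N^2(\epsilon T)^{1/3}$.

Each frame has at most $4T$ mismatched slots in expectation. Summing the discount weights frame by frame, and using $(1-\epsilon)^L\le1/(1+\epsilon L)$, we get

$$E|\theta_t-\theta'_t|_\infty\le4T\epsilon\Big[1+\frac1{1-(1-\epsilon)^L}\Big]\le4T\Big(2\epsilon+\frac1L\Big)\le12(\epsilon T)^{2/3}. \tag{9}$$

Since $|\theta_t-\theta'_t|^2\le N|\theta_t-\theta'_t|_\infty$, the first bound in (6) follows.

For the second bound, A3 gives

$$U(\bar\theta)-U(\theta_t)\le\bar w\cdot(\bar\theta-\theta_t)+C|\theta_t-\bar\theta|^2.$$

Average over $t<n$ and take expectations. The quadratic term is covered by the first bound. In the linear term, replacing $\theta_t$ by $\theta'_t$ and $\bar\theta$ by $v$ costs $C(\epsilon T)^{2/3}$, by (9) and the choice of $v$. By (4),

$$\sum_{t<n}(\theta'_t-v)=Q_n-(\theta'_n-\theta_0)/\epsilon.$$

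This has expected norm at most $C/\epsilon$, because $L\le2/\epsilon$. ∎

**3.4. The Exponent Cannot Be Improved.** In the next example, changing from one user to the other wastes time, while staying with one user makes the other's throughput decay.

**Theorem 3.** *Let $N=2$, $S=3$ and $U(\theta)=\sum_i\log(d+\theta_i)$ with $d>0$. There are a four-state channel satisfying A1, A2 and A4, and a constant $c=c(d)>0$, such that for every discount $\epsilon\le1/8$ and every scheduler,*

$$\liminf_n\Gamma_n\ge c\,\epsilon^{2/3}.$$

*This holds even if the scheduler knows the whole channel path in advance.*

*Proof.* From state 1, the chain moves to state 2 or 3 with equal probabilities. The other transitions are $2\to1$ and $3\to4\to1$. The chain is irreducible and aperiodic, with stationary law $(2,1,1,1)/5$.

User 1, selected in state 1, takes two slots. User 2 takes two slots from state 2 and three slots from state 3. Each of these intervals delivers one unit in its last slot. Every other selection takes one slot and delivers nothing.

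Call the slots in states 1, 2 and 3 *opportunities*. They alternate between the two users, and using one blocks the next. So successive deliveries start at least two opportunities apart, and at least three apart at a *switch* of user. If the first $n$ slots contain $O_n$ opportunities, $D_n$ deliveries and $K_n$ switches, then

$$D_n\le(O_n+1-K_n)/2,\qquad EO_n=4n/5. \tag{10}$$

Either user can obtain rate $2/5$ alone. Hence $\bar\theta=(1/5,1/5)$.

Put $w=1/(d+1/5)$ and $\kappa=(1+d)^{-2}$. Strong concavity of $U$, together with (4) and (10), gives

$$n\Gamma_n\ge\frac w2EK_n+\frac\kappa2E\sum_{t<n}|\theta_t-\bar\theta|^2-w\Big(\frac12+\frac2\epsilon\Big). \tag{11}$$

Cut time into blocks of $b=\lceil\epsilon^{-2/3}\rceil\ge4$ slots. In a block with no switch, some user $i$ receives nothing. Then $\theta_i$ decreases throughout the block, by at least $\epsilon/10$ per slot while $\theta_i\ge1/10$. So it is within $\epsilon b/80$ of $1/5$ for at most $b/4+1\le b/2$ slots. The block therefore contributes at least

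$$\frac b2\Big(\frac{\epsilon b}{80}\Big)^2\ge\frac1{12800}$$

to the sum of squares. Thus every block, with or without a switch, contributes at least $\min\{w/2,\kappa/25600\}$ to (11). Divide by $n$ and use $b\le2\epsilon^{-2/3}$. ∎

## 4 Unknown Channel Statistics

The tools of this section are borrowed. Approximation by countably many finite rules is standard in universal decision making [15]. Running experts for long batches comes from [16, 17], and linearizing a concave objective from [5, 18].

We use the following guarantee for the algorithm Exp3 [19, Corollary 3.2]. Take any fixed table of gains in $[0,1]$, with $K$ options and $n$ rounds, of which only the chosen gains are observed. Then the expected total gain of Exp3 is at least that of the best option, less $2.63\sqrt{nK\ln K}$.

Code the measurements and reports as numbers in $[0,1]$. Call a plan *elementary* if it is deterministic and reads only a fixed finite number of binary digits of each observation. There are countably many such plans.

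**Lemma 4.** *Let $F$ be a bounded measurable vector function of the data delivered by a plan. Then $EF$ lies in the closed convex hull of its values under elementary plans of the same length.*

*Proof.* By conditioning on the randomization, we may take the plan to be deterministic. Each of its finitely many decision functions takes finitely many values. By martingale convergence, each agrees with a function of finitely many digits, outside a set of arbitrarily small probability under the law of the history generated by the plan. On a common channel path, the original and approximating plans act identically unless one of these sets is reached. ∎

**4.1. The Steady-State Loss.** The bound of Theorem 2 is eventually attainable with no knowledge of the channel.

**Theorem 4.** *There is a causal scheduler that depends only on $\epsilon$, $S$, $U$ and the action and observation spaces, with the following property. Whenever A1–A4 hold and $\epsilon T\le1$, its discounted throughput satisfies $\limsup_n\Gamma_n\le C(\epsilon T)^{2/3}$.*

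*Proof.* Cut time into blocks of $m=\lceil\epsilon^{-2}\rceil+S$ slots. The *score* of a block is the average of $U$ over it, computed from (1) restarted at zero at the beginning of the block. The score differs from the true average by at most $C/(\epsilon m)\le C\epsilon$.

The scheduler of Theorem 2, followed by $S$ slots of idle selections, gives a plan of length $m$ with expected score at least $U(\bar\theta)-C(\epsilon T)^{2/3}$. By Lemma 4, some elementary plan does as well to within $\epsilon$. By stationarity, its expected score is the same in every block.

List the elementary plans of length $m$. In stage $k$, which lasts $k^3$ blocks, run Exp3 on the first $k$ of them, with the scores rescaled to $[0,1]$. Given $Z$, the table of scores is fixed, so the regret per block tends to zero. The good plan is available in all but finitely many stages, and an incomplete last stage is negligible. ∎

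**4.2. A Windowed PFS Rule for Ergodic Channels.** We now drop A4 and return to the PFS weights $\nabla U(\theta)$. Put $B=\max|\nabla U|_1$ and $n_k=S(k!)^8$. List all elementary plans as $\pi_1,\pi_2,\dots$, inserting the idle plan of length $S$ where necessary so that $\pi_j$ has length at most $n_{j-1}$.

A *level-$k$ learner* is given a weight vector $w$ with $|w|_1\le B$, and at most $k+1$ candidate plans of length at most $n_{k-1}$. It runs for a *window* of $n_k$ slots, divided into $k^6$ frames of $k^2n_{k-1}$ slots. In each frame Exp3 selects a candidate, of length $\ell$ say. After a uniform delay in $\{0,\dots,\ell-1\}$, the candidate is repeated as many whole times as fit, and the other slots are idle. The gain is $w\cdot(\text{frame data})$, rescaled to $[0,1]$. The learner is itself a plan.

**The rule.** At the start $t$ of each window, take the largest $k\ge2$ with $n_k^2\le1/\epsilon_t$, or $k=2$ if there is none. Run the level-$k$ learner with $w=\nabla U(\theta_t)$ and candidates $\pi_1,\dots,\pi_{k-1}$.

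**Theorem 5.** *Assume A1–A3 and use this rule. For the discounted throughput, $E|\theta_t-\bar\theta|^2\to0$ as $\epsilon\to0$ and $\epsilon t\to\infty$, uniformly in $\theta_0$. For the time average, $\theta_t\to\bar\theta$ almost surely.*

For a function $g$ of the channel path, let $g(t)$ be its value on the path shifted by $t$. Write $g[I]=\sum_{t\in I}g(t)$ and $A_ng=n^{-1}\sum_{t<n}g(t)$. If the values of $g$ lie in an interval of length $B$, then for every interval $I$ of slots,

$$|(A_ng)[I]-g[I]|\le Bn. \tag{12}$$

In a frame $I$, a copy of the selected candidate $\pi$ starts with probability $1/\ell$ at each slot except the last $\ell-1$. Hence

$$\big|w\cdot E[\text{frame data}\mid Z]-w\cdot\phi_\pi[I]\big|\le B|I|/k^2. \tag{13}$$

Draw in advance the delays and randomizations for all frames and candidates. Given these and $Z$, the table of gains is fixed. The Exp3 bound and (13) then show that the learner's yield $\phi$ satisfies, on every channel path and for every candidate $\pi$,

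$$w\cdot\phi\ge A_{n_k}(w\cdot\phi_\pi)-\delta_k,\qquad\delta_k=5B/k^2. \tag{14}$$

This lower bound is not enough for convergence. The best member of a growing list of plans might, by chance, keep exceeding $V$. The next lemma excludes this. If such luck persisted, a nested sequence of learners could collect it, and their mean yields would leave $V$. The argument is a superadditive one, in the spirit of [20].

**Lemma 5.** *For each $m\ge1$ there is an integrable function $G_m$ of the channel path, with $EG_m\le\bar w\cdot\bar\theta+5B/m$, such that for $k>m$, $j<k$ and every level-$k$ frame $I$,*

$$\bar w\cdot\phi_{\pi_j}[I]\le G_m[I]+23B|I|/k^2.$$

*Proof.* Let $\Pi_0$ be the idle plan of length $S$. Let $\Pi_k$ be the level-$k$ learner with weight $\bar w$ and candidates $\Pi_{k-1},\pi_1,\dots,\pi_k$. Put $\gamma_k=\bar w\cdot\phi_{\Pi_k}$. Since $\Pi_k$ is a plan and $\bar\theta$ maximizes $U$ on $V$, we have $E\gamma_k\le\bar w\cdot\bar\theta$. By (14),

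$$D_k=\gamma_k-A_{n_k}\gamma_{k-1}+\delta_k\ge0.$$

Define $G_m=\gamma_m+\sum_{i>m}D_i$. By stationarity the expectations telescope, and monotone convergence gives

$$EG_m\le\bar w\cdot\bar\theta+\sum_{i>m}\delta_i\le\bar w\cdot\bar\theta+5B/m.$$

By (12), and by (14) at level $k-1$,

$$\bar w\cdot\phi_{\pi_j}[I]\le\gamma_{k-1}[I]+\delta_{k-1}|I|+Bn_{k-1}.$$

Again by (12), $\gamma_i[I]\le\gamma_{i-1}[I]+D_i[I]+Bn_i$. Sum this over $m<i<k$. Then use $\sum_{m<i<k}n_i\le2n_{k-1}=2|I|/k^2$ and $\delta_{k-1}\le20B/k^2$. ∎

*Proof of Theorem 5.* The Lyapunov function is

$$\Delta(\theta)=U(\bar\theta)+\bar w\cdot(\theta-\bar\theta)-U(\theta).$$

It is continuous, and positive except at $\bar\theta$. Consider a window of length $M$ that starts at time $t$, with throughput $\theta$, weight $w=\nabla U(\theta)$, and average data $\hat\rho$. It ends at

$$\theta^+=\theta+\alpha(\hat\rho-\theta)+O(\alpha^2),$$

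where $\alpha=\epsilon M$ or $\alpha=M/(t+M)$, according to the form of (1). Concavity gives $(\bar w-w)\cdot(\bar\theta-\theta)\le-\Delta(\theta)$. Hence

$$\Delta(\theta^+)\le(1-\alpha)\Delta(\theta)+\alpha\chi+C\alpha^2,\qquad\chi=(\bar w-w)\cdot(\hat\rho-\bar\theta). \tag{15}$$

Fix $m$. By Lemma 4 there is a finite convex combination $\psi$ of the yields $\phi_{\pi_j}$ whose mean $v$ satisfies $|v-\bar\theta|_\infty\le1/m$. Let $\hat G_m$ and $\hat\psi$ be the averages of $G_m$ and $\psi$ over the window. Let $E'$ denote expectation given $Z$ and all randomization before the window.

Bound $E'\bar w\cdot\hat\rho$ above by (13) and Lemma 5, and bound $E'w\cdot\hat\rho$ below by (14). For all large $k$,

$$E'\chi\le(\hat G_m-\bar w\cdot\bar\theta)-w\cdot(\hat\psi-v)+B/m+29B/k^2. \tag{16}$$

In the discounted case, $k$ and $M$ tend to infinity as $\epsilon\to0$, and eventually $\alpha\le\sqrt\epsilon$. By stationarity and the mean ergodic theorem, $E\chi\le6B/m+o(1)$, uniformly over the windows. Iterating (15) gives

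$$E\Delta(\theta_t)\le Ce^{-\epsilon t}+6B/m+o(1).$$

Since $m$ is arbitrary, the first assertion follows.

For the time average, let $t_0<t_1<\cdots$ be the window boundaries, and index the window quantities accordingly. Eventually $M_j\le\sqrt{t_j+1}$. Multiplying (15) by $t_{j+1}$ and summing gives

$$t_J\Delta(\theta_{t_J})\le\sum_{j<J}M_j\chi_j+o(t_J).$$

Since $\sum_jM_j^2/t_{j+1}^2<\infty$, the martingale strong law allows $\chi_j$ to be replaced by $E'\chi_j$. By Birkhoff's theorem, the first term of (16) contributes at most $5Bt_J/m+o(t_J)$.

For the second term, put $\sigma_t=\sum_{u<t}(\psi(u)-v)$, which is $o(t)$ almost surely. Since $|w_j-w_{j-1}|\le CM_{j-1}/t_j$, summation by parts gives

$$\Big|\sum_{j<J}w_j\cdot(\sigma_{t_{j+1}}-\sigma_{t_j})\Big|\le C|\sigma_{t_J}|+C\sum_{0<j<J}M_{j-1}\frac{|\sigma_{t_j}|}{t_j}=o(t_J).$$

Thus $\limsup_J\Delta(\theta_{t_J})\le6B/m$ almost surely. Let $m\to\infty$. The movement of $\theta_t$ within a window tends to zero, which completes the proof. ∎

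**Comments.** Theorems 4 and 5 show what is attainable without channel statistics. Their schedulers search through long lists of plans and are not proposed for implementation. We have not bounded the learning time in Theorem 4 or the rate in Theorem 5. Theorem 3 establishes the sharpness of the exponent of $\epsilon$ in the worst case, and particular channels can allow a smaller loss. It remains open whether a simple index rule of the form (3), with a look-ahead term added, can attain the uniform bound (6).

## References

[1] H. J. Kushner and P. A. Whiting. Asymptotic properties of proportional-fair sharing algorithms: extensions of the algorithm. *Proc. Allerton Conf.*, 2003.

[2] H. J. Kushner and P. A. Whiting. Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Trans. Wireless Commun.*, 3:1250–1259, 2004.

[3] R. Agrawal and V. Subramanian. Optimality of certain channel aware scheduling policies. *Proc. 40th Allerton Conf.*, 2002.

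[4] A. L. Stolyar. On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. *Oper. Res.*, 53:12–25, 2005.

[5] M. J. Neely. Convergence and adaptation for utility optimal opportunistic scheduling. *IEEE/ACM Trans. Netw.*, 27:904–917, 2019.

[6] M. J. Neely. Adaptive optimization for stochastic renewal systems. arXiv:2401.07170, 2024.

[7] M. J. Neely. Adaptive utility optimization for stochastic renewal systems. arXiv:2610.14297, 2026.

[8] C.-p. Li and M. J. Neely. Network utility maximization over partially observable Markovian channels. arXiv:1008.3421, 2010.

[9] W. C. Cheung. Regret minimization for reinforcement learning with vectorial feedback and complex objectives. *NeurIPS*, 2019.

[10] D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. arXiv:0810.5636, 2008.

[11] S. Grünewälder and A. Khaleghi. Approximations of the restless bandit problem. *J. Mach. Learn. Res.*, 20, 2019.

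[12] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*. Princeton Univ. Press, 1964.

[13] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience, 1948.

[14] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 14:502–525, 1982.

[15] P. H. Algoet. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Trans. Inf. Theory*, 40:609–633, 1994.

[16] D. P. de Farias and N. Megiddo. Combining expert advice in reactive environments. *J. ACM*, 53:762–799, 2006.

[17] R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

[18] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *ACM Conf. on Economics and Computation*, 2014.

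[19] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32:48–77, 2002.

[20] J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. B*, 30:499–510, 1968.
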